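# On the Cost of a Third Scale in the Shape-Invariant Hazard Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape-invariant hazard model has time-scale, multiplicative and additive effects, and the analyst decides which covariate has which effect. We ask what it costs to leave this decision to the data, by giving every covariate all three effects. The baseline hazard is an unknown positive, nonconstant Lipschitz function, so the familiar Weibull obstruction is absent. Any two of the three effects can then be estimated uniformly at rate $n^{-1/2}$. For all three together, we characterize the minimax rate for every bounded design whose convex hull contains the reference value. The linear hazard is always least favorable, and one moment-based estimator attains the bound. For a single covariate near the null, uniformly consistent estimation requires four levels, and the rate is then $n^{-1/6}$. For a quadratic dose response it is $n^{-1/12}$. For binary covariates, root-$n$ estimation is possible when at least three of them change the hazard level multiplicatively. The proof uses a six-term identity that eliminates the baseline hazard.

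## 1 Introduction

The HIVNET 012 trial compared nevirapine with zidovudine for preventing mother-to-child transmission of HIV. In their analysis of infant survival, Zheng and Chen (2016) let maternal viral load change the time scale, treatment multiply the hazard, and maternal CD4+ count add to the hazard. The treatment effect was significant in this fit, and in none of their three single-scale fits. The choice of scales can therefore affect the conclusion. How accurately could the data themselves divide a covariate's effect among the three scales?

Models with two scales are well studied. Lin and Ying (1995) combined additive and multiplicative effects. Chen and Jewell (2001) combined time-scale and multiplicative effects, which cannot be separated under a Weibull baseline. For the latter model, Zhao, Wu and Yin (2017) gave efficient estimators, Rubio, Espindola and Montoya (2023) studied near-redundancy close to the Weibull family, and Chen, Griffin and Rubio (2026) developed Bayesian selection of the hazard structure.

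For three scales, Zheng and Chen (2016) gave a root-$n$ theory in which each scale has its own covariates. For a shared covariate, they left general identifiability unresolved and reported multiple roots in simulations. We know of no earlier minimax result for that case.

In this paper, we show that the third scale creates a difficulty that no pair of scales has, and we determine its size. The semiparametric problem turns out to be exactly as hard, up to constants, as estimating $\gamma$ in the regression function $se^{\gamma z}+vz$.

Slow rates under singular information are known in parametric problems. See Rotnitzky et al. (2000), and, for mixtures, Hardt and Price (2015), Ho and Nguyen (2016) and Heinrich and Kahn (2018). Describing a rate by a modulus of continuity goes back to Donoho and Liu (1991), and Yang and Wu (2026) give a general treatment when an inverse inequality is available. Our main task is to prove a sharp inverse inequality when an unknown, possibly nondifferentiable baseline is evaluated at unknown time scales.

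Section 2 describes the model and Section 3 gives the estimator and the main results. Section 4 contains a numerical bound, and Section 5 computes the rates for common designs. Section 6 is a discussion. The conditions and proofs are in Section 7.

## 2 The Model with Shared Covariates

Let $Z\in\mathbb R^p$ have compact support $\mathcal Z$. We write $vz$ for the inner product and measure coefficient vectors by $|v|=\max_{z\in\mathcal Z}|vz|$. On a follow-up interval $[0,\tau]$, the model is

$$
\lambda(t\mid z)=\lambda_0(te^{\beta_1z})\,e^{\beta_1z}e^{\beta_2z}+\beta_3z. \tag{1}
$$

We put $\beta=(\beta_1,\beta_2,\beta_3)$ and $|\beta|=|\beta_1|+|\beta_2|+|\beta_3|$. The coefficient of the hazard level is $\gamma=\beta_1+\beta_2$, and $\Lambda(t\mid z)$ is the cumulative hazard.

The parameter $\xi=(\beta,\lambda_0)$ ranges over a set $\Xi$ specified in Section 7. In this set, $|\beta_1|\le B$ and $\gamma$ lies in a compact set $\Gamma$. The baseline is positive, Lipschitz and nonconstant on $[0,\tau_0]$, where $\tau_0=\tau e^{-B}$. This excludes every Weibull baseline, including the exponential.

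To see what difficulty remains, take $\lambda_0(t)=s+t$ and $(\beta_1,\beta_2)=(-\gamma,2\gamma)$. Then

$$
\lambda(t\mid z)=t+se^{\gamma z}+\beta_3z. \tag{2}
$$

The dependence on time says nothing about $\gamma$, and the additive effect absorbs the linear part of $e^{\gamma z}$. We therefore define

$$
\kappa(\gamma,\tilde\gamma)=\min_{s\in\mathbb R,\;v\in\mathbb R^p}\ \max_{z\in\mathcal Z}\,\bigl|e^{\gamma z}-se^{\tilde\gamma z}-vz\bigr| \tag{3}
$$

and

$$
\omega(\epsilon)=\epsilon\vee\sup\{|\gamma-\tilde\gamma|:\ \gamma,\tilde\gamma\in\Gamma,\ \kappa(\gamma,\tilde\gamma)\le\epsilon\}.
$$

The function $\omega$ depends only on $\mathcal Z$ and $\Gamma$.

## 3 Inference

### 3.1 Estimation of the Regression Parameters

We observe $n$ independent subjects, with event times $T_i$ and censoring times $C_i$. For $t\le\tau$, let $Y_i(t)=I(T_i\wedge C_i\ge t)$ and $N_i(t)=I(T_i\le t\wedge C_i)$. The function $G(t\mid z)=P(C\ge t\mid Z=z)$ is an unknown member of a class $\mathcal G$. For a candidate $\tilde\xi$ with hazard $\tilde\lambda$, define

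$$
U_n(\tilde\xi,W)=\frac1n\sum_{i=1}^n\int_0^\tau W(t,Z_i)\{dN_i(t)-Y_i(t)\tilde\lambda(t\mid Z_i)\,dt\}.
$$

Let $\mathcal W$ consist of the weights

$$
W(t,z)=e^{wz}\,I(t\le ue^{vz})\,\frac{\exp\{\Lambda^*(t\mid z)\}}{G^*(t\mid z)},
$$

where $0\le u\le\tau_0$, $|v|\le B$, $|w|\le3B+1$, $G^*\in\mathcal G$, and $\Lambda^*$ is any cumulative hazard in the model. The use of exponential weights follows Bierens (1990). Our estimator is

$$
\hat\xi=(\hat\beta,\hat\lambda_0)\in\arg\min_{\tilde\xi\in\Xi}\ \sup_{W\in\mathcal W}|U_n(\tilde\xi,W)|. \tag{4}
$$

It involves no bandwidth.

### 3.2 The Minimax Rate

Conditions (A)–(D) of Section 7 are assumed throughout. Constants, including those in $\lesssim$ and $\asymp$, may depend on the covariate law and the quantities in these conditions. Unmarked suprema are over $\xi\in\Xi$ and $G\in\mathcal G$. The minimax risk is $\mathcal R_n=\inf_{\check\beta}\sup E|\check\beta-\beta|$, where the infimum is over all estimators.

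**Theorem 1.** There is a constant $M$ with the following properties.

(a) For all $n$ and $x>0$,
$$\sup P\{|\hat\beta-\beta|>M\omega(x/\sqrt n)\}\le M/x .$$

(b) For every estimator $\check\beta$ and $0<x\le e^{-B}\sqrt n/2$,
$$\sup P\{|\check\beta-\beta|\ge\tfrac12\,\omega(x/\sqrt n)\}\ge\tfrac14e^{-Mx^2}.$$
This holds even if $G$ is known and the baseline is known to have the form $s+t$.

(c) If $\omega(\epsilon)\lesssim\epsilon^{1/k}$ as $\epsilon\to0$, then $\sup E|\hat\beta-\beta|\lesssim n^{-1/(2k)}$. If $\omega(\epsilon)\gtrsim\epsilon^{1/k}$, then $\mathcal R_n\gtrsim n^{-1/(2k)}$.

(d) If $\kappa(\gamma,\tilde\gamma)>0$ for all distinct $\gamma,\tilde\gamma\in\Gamma$, then $\hat\beta$ is uniformly consistent. Otherwise $\beta$ is not identifiable on $\Xi$.

Thus, whatever the design, no baseline in the class is harder than the linear one.

### 3.3 When the Root-$n$ Rate Is Retained

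We call a baseline *exceptional* if, for some $\rho,\sigma\in(0,1)$,

$$
\lambda_0(\rho t)-\lambda_0(0)=\sigma\{\lambda_0(t)-\lambda_0(0)\},\qquad 0\le t\le\tau_0 .
$$

The main examples are $s+rt^k$ with $k\ge1$.

**Theorem 2.** (a) Suppose that one of $\beta_1,\beta_2,\beta_3$ is known, and (4) is restricted accordingly. Then $E|\hat\beta-\beta|\lesssim n^{-1/2}$ uniformly over that submodel.

(b) The unrestricted estimator satisfies $E|\hat\beta-\beta|=O(n^{-1/2})$ uniformly when the true baseline ranges over a closed set with no exceptional member.

Part (a) shows that every slow rate below is caused by the third scale. Part (b) applies, for example, to $\lambda_0(t)=1/(1+t)$ with a single binary covariate. In particular, $\beta_1=0$ does not by itself destroy identifiability, contrary to a remark in Section 6.1 of Zheng and Chen (2016).

## 4 A Numerical Bound

Consider two positive hazards with the same covariate and censoring laws. The censored-data likelihood and the inequality $\log y\le y-1$ bound the Kullback–Leibler divergence between the samples by

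$$
\mathrm{KL}_n=nE\int_0^\tau Y(t)\Bigl(\lambda\log\frac{\lambda}{\tilde\lambda}-\lambda+\tilde\lambda\Bigr)dt\ \le\ nE\int_0^\tau\frac{(\lambda-\tilde\lambda)^2}{\tilde\lambda}\,dt. \tag{5}
$$

By Tsybakov (2009, Theorem 2.2), every test between the two laws has maximal error probability at least

$$
\max\Bigl\{\tfrac14e^{-\mathrm{KL}_n},\ \tfrac12\bigl(1-\sqrt{\mathrm{KL}_n/2}\bigr)\Bigr\}. \tag{6}
$$

Linear baselines matter in practice because smooth hazards are nearly linear over short follow-up. Take the baseline $1/(1+t)$ from the simulations of Zheng and Chen, with $\tau=0.1$ and $Z$ uniform on $[-1/2,1/2]$. We compare

$$
\beta=(-0.25,\ 0.5,\ -0.25)\qquad\text{with}\qquad\tilde\beta=-\beta .
$$

With $u=z/4$, the two hazards are $H(t,u)$ and $H(t,-u)$, where $H(t,u)=e^u-u-t+t^2/(e^u+t)\ge0.9$. Their difference is

$$
2(\sinh u-u)-\frac{2t^2\sinh u}{1+2t\cosh u+t^2}.
$$

The two contributions have opposite signs, so for $|u|\le1/8$ the squared difference is at most $(0.334u^3)^2+(2.01t^2u)^2$. Integrating in (5) gives $\mathrm{KL}_n\le5.4\times10^{-8}n$.

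With one million subjects and no early censoring, over 90,000 events are expected. Yet by (6), any procedure gets the sign of the multiplicative effect wrong with probability above $0.41$ under one of these two parameter values.

## 5 Examples of Designs

### 5.1 Example 1: Dose Levels and Continuous Covariates

**Corollary 1.** Let $\Gamma$ contain a neighborhood of $0$.

(a) If $p=1$ and $Z$ takes two or three values, then $\beta$ is not identifiable on $\Xi$.

(b) If $\mathcal Z$ contains four collinear points in each of $p$ linearly independent directions, then $\mathcal R_n\asymp n^{-1/6}$.

Part (b) covers a scalar covariate with at least four values, and every support with nonempty interior. Hence the fourth dose level is essential, and further levels do not improve the rate.

### 5.2 Example 2: Polynomial Dose Response

**Corollary 2.** Let $Z=(X,X^2,\dots,X^q)$, where the support of $X$ is compact, infinite and contains $0$. Let $\Gamma$ contain a neighborhood of $0$. If $q=2$, then $\mathcal R_n\asymp n^{-1/12}$. For every $q$,

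$$
n^{-1/(2q+2)}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-1/(8q-2)} .
$$

The model is therefore identifiable for every degree, but the rate becomes arbitrarily slow as the degree increases.

### 5.3 Example 3: Binary Covariates

**Corollary 3.** Let $\mathcal Z=\{0,1\}^p$. If every $\gamma\in\Gamma$ has at least three nonzero coordinates, then $\mathcal R_n\asymp n^{-1/2}$. If some interior point of $\Gamma$ has at most two, then $\beta$ is not identifiable on $\Xi$.

The HIVNET 012 analysis used exactly three binary covariates. In that design, all nine coefficients are uniformly root-$n$ estimable provided the three coordinates of $\beta_1+\beta_2$ stay away from zero. So adjustment for prognostic factors can identify the scales of a treatment effect when the two arms alone cannot. The algebra resembles the three-indicator rule of factor analysis.

## 6 Discussion

### 6.1 General link functions

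Zheng and Chen also considered $\lambda_0\{t\,l(\beta_1z)\}\,l(\beta_1z)h(\beta_2z)+g(\beta_3z)$. No smooth choice of links avoids the loss. Suppose that $l,h,g$ are three times continuously differentiable, with values $1,1,0$ and unit slopes at zero. Take $\lambda_0(t)=1+t$ and $\beta=\epsilon(-v,2v,-v)$ with $v\ne0$. With $u=\epsilon vz$, the hazard is

$$
\{1+t\,l(-u)\}\,l(-u)h(2u)+g(-u).
$$

Its derivative at $u=0$ is $-t-(1+t)+2(1+t)-1=0$. The hazards for $\epsilon$ and $-\epsilon$ thus differ by $O(\epsilon^3)$. By (5) and (6), no estimator beats $n^{-1/6}$ uniformly near $\beta=0$, under any bounded design.

### 6.2 Limitations

The slow rates are worst-case rates. By Theorem 2(b), a fixed nonexceptional baseline eventually gives root-$n$ behavior, although Section 4 shows that very large samples may be needed. We do not obtain limit distributions, sharp constants or an efficient algorithm for (4). The covariates are time-independent. For $q\ge3$, Theorem 1 still characterizes the rate, but we have only bounded the exponent of $\omega$.

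## 7 Technical Details

We use the following conditions. The covariate law $\mu$ is fixed, and $\nu=dt\times\mu$ on $[0,\tau]\times\mathcal Z$.

- **(A)** The support $\mathcal Z$ is compact and lies in no affine hyperplane. Its convex hull contains $0$.
- **(B)** $|\beta_1|\le B$, $|\beta_3|\le K$ and $\gamma\in\Gamma$, where $\Gamma$ is a nonempty compact subset of $\{|\gamma|\le B\}$.
- **(C)** The function $\lambda_0:[0,\tau e^B]\to[1/K,K]$ is $K$-Lipschitz, and $\max_{t\le\tau_0}|\lambda_0(t)-\lambda_0(0)|\ge1/K$. The hazard (1) is nonnegative on $[0,\tau]\times\mathcal Z$.
- **(D)** $T$ and $C$ are independent given $Z$. The known class $\mathcal G$ is uniformly bounded away from zero on $[0,\tau]\times\mathcal Z$. The logarithm of its $\epsilon$-bracketing number in $L^2(\nu)$ is $O(\epsilon^{-r})$ for some $1\le r<2$.

Here $K$ is any constant that is sufficiently large in terms of $B$ and $\tau$. The set $\Xi$ is defined by (B) and (C), and is compact when baselines carry the uniform norm. Condition (D) holds with $r=1$ if censoring depends on $Z$ through a fixed finite stratification and is otherwise unspecified, by the bracketing bound for monotone functions. It thus allows arbitrary dependence on the covariates in a finite design.

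Write $e_\gamma(z)=e^{\gamma z}$, $\ell_v(z)=vz$ and $L_wh=E\{e^{wZ}h(Z)\}$. By uniqueness of Laplace transforms, the functionals $L_w$ with $|w|\le1$ separate the points of $C(\mathcal Z)$.

By (A), some probability measure on $\mathcal Z$ has mean zero. Let $L^\circ$ denote integration against it. Then $L^\circ\ell_v=0$ and $1\le L^\circ e_\gamma\le e^B$. It follows that $e_\gamma$ and the coordinate functions are linearly independent, and hence that $\kappa$ is continuous. It also follows that, when $\kappa\le1/2$, every minimizer in (3) satisfies

$$
e^{-B}/2\le s\le2e^B,\qquad |v|\le4e^{2B}. \tag{7}
$$

For $\xi,\tilde\xi\in\Xi$, put

$$
a=\beta_1-\tilde\beta_1,\qquad b=\gamma-\tilde\gamma,\qquad c=\beta_3-\tilde\beta_3,
$$

so that $D=|\beta-\tilde\beta|=|a|+|b-a|+|c|$. Define the continuous symmetric function

$$
d=d(\xi,\tilde\xi)=\sup_{0\le u\le\tau_0,\ |v|\le B,\ |w|\le3B+1}\bigl|E\{e^{wZ}(\Lambda-\tilde\Lambda)(ue^{vZ}\mid Z)\}\bigr| .
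$$

The upper bounds follow from four lemmas.

**Lemma 1.** $\sup E\,d(\xi,\hat\xi)\lesssim n^{-1/2}$. The same holds if (4) is restricted to a closed subset of $\Xi$ containing the truth.

**Lemma 2.** On $\Xi\times\Xi$, we have $D\lesssim d+\min\{|a|,|b|,|b-a|,|c|\}$. If $\lambda_0$ is restricted to a closed set with no exceptional member, then $D\lesssim d$, with a constant depending on that set.

**Lemma 3.** Let $F$ be a real-analytic map from $\mathbb R^m$ into a real Banach space. Let $\mathcal A$ be a family of continuous linear functionals that separates points. For every compact $\Theta\subset\mathbb R^m$, there are $A_1,\dots,A_J\in\mathcal A$ and $M<\infty$ such that $\|F(\theta)\|\le M\max_j|A_jF(\theta)|$ on $\Theta$.

**Lemma 4.** On $\Xi\times\Xi$, we have $\kappa(\gamma,\tilde\gamma)\lesssim d$.

For Lemmas 2 and 4 we pass to log time. Let $x_0=\log\tau_0$, $f(x)=\lambda_0(e^x)$ and $\tilde f(x)=\tilde\lambda_0(e^x)$. Define

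$$
(V_zh)(x)=e^{bz}h(x+az),\qquad \eta(z)=(cz)e^{-\tilde\gamma z}.
$$

By the linear independence above, $\eta$ is constant on $\mathcal Z$ only if $c=0$. For $x\le x_0$, model (1) gives

$$
R_z(x):=e^{-\tilde\gamma z}(\lambda-\tilde\lambda)(e^{x-\tilde\beta_1z}\mid z)=V_zf(x)+\eta(z)-\tilde f(x). \tag{8}
$$

A change of variable shows that

$$
\int_{-\infty}^xe^yR_z(y)\,dy=e^{(\tilde\beta_1-\tilde\gamma)z}(\Lambda-\tilde\Lambda)(e^{x-\tilde\beta_1z}\mid z).
$$

Let $\varphi$ be smooth and supported in a fixed compact interval $I\subset(-\infty,x_0)$. Integrating by parts, we obtain

$$
\Bigl|E\Bigl\{e^{wZ}\int\varphi(x)R_Z(x)\,dx\Bigr\}\Bigr|\le M_I\|\varphi\|_{C^1}\,d\qquad(|w|\le B+1). \tag{9}
$$

**Proof of Lemma 1.** For measurability, we read $\mathcal W$ as a countable subset that is dense in $L^1(\nu)$. The criterion in (4) is continuous on the compact set $\Xi$, so it has a measurable minimizer.

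The hazards in the model and the functions $e^{\Lambda^*}$ have uniform-norm entropy $O(1/\epsilon)$, by (B) and (C). The functions $e^{wz}I(t\le ue^{vz})$ have polynomial bracketing numbers in $L^2(\nu)$. All these factors, and $1/G^*$, are nonnegative and uniformly bounded. So the classes $\{W\}$ and $\{W\tilde\lambda\}$ have $L^2(\nu)$ bracketing entropy $O(\epsilon^{-r})$.

The maps $h\mapsto\int h\,dN$ and $h\mapsto\int hY\,dt$ preserve order. They are uniformly bounded from $L^2(\nu)$ to $L^2(P)$, because $N$ jumps at most once and has bounded intensity. Hence the summands of $U_n$ form a bounded class with bracketing entropy $O(\epsilon^{-r})$, uniformly in $P$.

The expected supremum of an empirical process is at most a universal constant times its bracketing integral (van der Vaart 1998, Corollary 19.35). That integral is finite here, so

$$
\Delta_n=\sup_{\tilde\xi,W}|U_n(\tilde\xi,W)-EU_n(\tilde\xi,W)|
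$$

satisfies $E\Delta_n\lesssim n^{-1/2}$.

Next, $EU_n(\tilde\xi,W)=\int WGe^{-\Lambda}(\lambda-\tilde\lambda)\,d\nu$, which vanishes at $\tilde\xi=\xi$. Taking $G^*=G$ and $\Lambda^*=\Lambda$ shows that $d(\xi,\tilde\xi)\le\sup_W|EU_n(\tilde\xi,W)|$. Therefore

$$
d(\xi,\hat\xi)\le\sup_W|U_n(\hat\xi,W)|+\Delta_n\le\sup_W|U_n(\xi,W)|+\Delta_n\le2\Delta_n.\qquad\square
$$

**Proof of Lemma 2.** Consider a sequence of pairs with $D_k>0$ and $d_k/D_k\to0$. Pass to a subsequence along which the pairs converge to $(\xi,\tilde\xi)$ and

$$
(a_k,b_k,c_k)/D_k\to(\bar a,\bar b,\bar c)\ne0 .
$$

We show that $\bar a,\bar b,\bar b-\bar a,\bar c$ are all nonzero and that $\lambda_0$ is exceptional. Both assertions then follow by contradiction.

*Case 1: the limit has $D>0$.* Here $d=0$, so (9) gives $R_z(x)=0$ for all $z\in\mathcal Z$ and $x\le x_0$. Letting $x\to-\infty$ in (8) yields

$$
e^{bz}\lambda_0(0)+\eta(z)=\tilde\lambda_0(0).
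$$

Thus $b=0$ if and only if $c=0$. Put $f_\circ=f-\lambda_0(0)$ and $\tilde f_\circ=\tilde f-\tilde\lambda_0(0)$. Subtracting the last display from (8) gives $\tilde f_\circ=V_zf_\circ$. If $\zeta$ is a difference of two support points and $a\zeta\le0$, it follows that

$$
\tilde f_\circ(x+a\zeta)=e^{-b\zeta}\tilde f_\circ(x),\qquad x\le x_0. \tag{10}
$$

By (C), $\tilde f_\circ$ is not identically zero on this half-line. If $a=0$, then (10) gives $b=0$ and hence $c=0$, contradicting $D>0$. So $a\zeta<0$ for some $\zeta$. Iterating (10) and using $\tilde f_\circ(-\infty)=0$ shows that $b\zeta>0$.

Therefore $a,b,b-a,c$ are all nonzero, and (10) says that $\tilde\lambda_0$ is exceptional. By symmetry, so is $\lambda_0$.

*Case 2: $D_k\to0$.* Fix a smooth $\varphi$ with compact support in $(-\infty,x_0)$. Up to a term that does not depend on $z$, the quantity $D_k^{-1}\int\varphi R_{k,z}$ equals

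$$
D_k^{-1}\int\{e^{b_kz}\varphi(x-a_kz)-\varphi(x)\}f_k(x)\,dx+D_k^{-1}\eta_k(z)\int\varphi .
$$

This converges uniformly on $\mathcal Z$ to

$$
h(z)=\int\varphi(x)\{(\bar az)\dot f(x)+(\bar bz)f(x)+\bar\eta(z)\}\,dx,\qquad\bar\eta(z)=(\bar cz)e^{-\gamma z}.
$$

Applying (9) at $w$ and at $0$ gives $\operatorname{Cov}\{e^{wZ},h(Z)\}=0$ for $|w|\le1$. So $h$ is constant on $\mathcal Z$. Since $\varphi$ is arbitrary, any two support points $z,z'$ satisfy

$$
A_1\dot f+A_2f+A_3=0\quad\text{a.e. on }(-\infty,x_0),
$$

where $(A_1,A_2,A_3)=\bigl(\bar a(z-z'),\ \bar b(z-z'),\ \bar\eta(z)-\bar\eta(z')\bigr)$.

Because $(\bar a,\bar b,\bar c)\ne0$, we can choose the points so that this triple is nonzero. The function $f$ is Lipschitz, bounded and nonconstant on the half-line. The differential equation therefore forces

$$
A_1\ne0,\qquad \alpha:=-A_2/A_1>0,\qquad f(x)=\lambda_0(0)+A_4e^{\alpha x},\qquad A_3=-A_2\lambda_0(0).
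$$

Thus $A_1,A_2,A_2-A_1,A_3$ are all nonzero, and $\lambda_0$ is exceptional. $\square$

**Proof of Lemma 3.** Noetherian arguments have been used before to reduce identification to finitely many moments, for example by Belkin and Sinha (2010). Here we need a bound on the norm.

By compactness, it suffices to work near one point $\theta_0$. The ring of real-analytic germs at $\theta_0$ is a Noetherian local ring, with maximal ideal $\mathfrak m$. The ideal $\mathfrak I$ generated by $\{AF:A\in\mathcal A\}$ is thus generated by finitely many members $A_1F,\dots,A_JF$.

Let $A$ be any continuous linear functional. For each $k$, the Taylor coefficients of $F$ of order below $k$ span a finite-dimensional space. On that space, $A$ agrees with a linear combination of members of $\mathcal A$, because $\mathcal A$ separates points. Hence $AF\in\mathfrak I+\mathfrak m^k$ for every $k$. Krull's intersection theorem states that $\bigcap_k(\mathfrak I+\mathfrak m^k)=\mathfrak I$, so $AF\in\mathfrak I$.

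Suppose that $\theta_i\to\theta_0$ and $\|F(\theta_i)\|>i\max_j|A_jF(\theta_i)|$. Put $y_i=iF(\theta_i)/\|F(\theta_i)\|$, so that $|A_jy_i|<1$ for all $j$. Since $AF\in\mathfrak I$, the sequence $Ay_i$ is bounded for every continuous linear functional $A$. But $\|y_i\|=i$, which contradicts the uniform boundedness principle. $\square$

**Proof of Lemma 4.** If $|c|\le d$, then Lemma 2 gives $\kappa\lesssim|b|\le D\lesssim d$. We may therefore assume $|c|>d$, in which case Lemma 2 gives $D\lesssim|c|$.

*Step 1: eliminating both baselines.* Take $z_1,z_2,z_3\in\mathcal Z$ and sum over their cyclic permutations. By (8), on $(-\infty,x_0-2B]$,

$$
\sum_{\rm cyc}(V_{z_2}-V_{z_3})R_{z_1}=\sum_{\rm cyc}(e^{bz_2}-e^{bz_3})\,\eta(z_1).
$$

The terms in $f$ cancel because the operators $V_z$ commute, and the terms in $\tilde f$ telescope. Multiplying by $e^{\tilde\gamma(z_1+z_2+z_3)}$ gives

$$
e^{\tilde\gamma(z_1+z_2+z_3)}\sum_{\rm cyc}(V_{z_2}-V_{z_3})R_{z_1}(x)=\det\bigl[\,cz_i,\ e^{\gamma z_i},\ e^{\tilde\gamma z_i}\,\bigr]_{i=1,2,3}. \tag{11}
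$$

The left side combines six values of $\lambda-\tilde\lambda$, and the right side involves neither baseline. The cancellation is similar in form to the Thomsen condition in conjoint measurement (Krantz et al. 1971).

*Step 2: bounding the determinant.* Fix a smooth $\varphi$ with integral one and compact support in $(-\infty,x_0-2B)$. Then $\int\varphi\,(V_{z_2}-V_{z_3})R_{z_1}=\int\psi R_{z_1}$, where

$$
\psi(x)=e^{bz_2}\varphi(x-az_2)-e^{bz_3}\varphi(x-az_3).
$$

The function $\psi$ is supported in a fixed compact subinterval of $(-\infty,x_0)$, does not depend on $z_1$, and satisfies $\|\psi\|_{C^1}\lesssim D$.

Integrate (11) against $\varphi(x)\,dx\prod_ie^{w_iz_i}\mu(dz_i)$. In each cyclic term, apply (9) to the variable that indexes $R$. We obtain, for all $|w_i|\le1$,

$$
\Bigl|\det\bigl[L_{w_i}\ell_c,\ L_{w_i}e_\gamma,\ L_{w_i}e_{\tilde\gamma}\bigr]_{i=1,2,3}\Bigr|\lesssim Dd\lesssim|c|\,d. \tag{12}
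$$

*Step 3: from the determinant to $\kappa$.* Put $c^*=c/|c|$. The functions $\ell_{c^*}$ and $e_{\tilde\gamma}$ are linearly independent, so

$$
\max_{|w_1|,|w_2|\le1}\Bigl|\det\bigl[L_{w_i}\ell_{c^*},\ L_{w_i}e_{\tilde\gamma}\bigr]_{i=1,2}\Bigr|
$$

is positive. It is continuous in $(c^*,\tilde\gamma)$, and hence bounded away from zero by compactness. Fix maximizers $w_1,w_2$. By Cramer's rule, there are uniformly bounded $s,s'$ such that $L_{w_1}$ and $L_{w_2}$ both vanish on

$$
h=e_\gamma-se_{\tilde\gamma}-s'\ell_{c^*}.
$$

Replacing $e_\gamma$ by $h$ does not change the determinant in (12). Expanding along that column gives $\sup_{|w|\le1}|L_wh|\lesssim d$. Finally, apply Lemma 3 to the map $(\gamma,\tilde\gamma,s,v)\mapsto e_\gamma-se_{\tilde\gamma}-\ell_v$ into $C(\mathcal Z)$. It yields $\kappa(\gamma,\tilde\gamma)\le\|h\|_\infty\lesssim d$. $\square$

**Proof of Theorem 1.** Lemmas 2 and 4 give a constant $M_1\ge1$ such that

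$$
|\hat\beta-\beta|\lesssim d(\xi,\hat\xi)+|\gamma-\hat\gamma|\lesssim\omega\{M_1d(\xi,\hat\xi)\}. \tag{13}
$$

Part (a) follows from Lemma 1 and Markov's inequality.

For (b), put $\epsilon=x/\sqrt n$. Given $\gamma,\tilde\gamma\in\Gamma$ with $\kappa(\gamma,\tilde\gamma)\le\epsilon$, take a minimizer $(s,v)$ in (3), and set

$$
\lambda_0=1+t,\quad\beta=(-\gamma,2\gamma,0);\qquad\tilde\lambda_0=s+t,\quad\tilde\beta=(-\tilde\gamma,2\tilde\gamma,v).
$$

By (2), the hazards differ by at most $\epsilon$, and both are at least $e^{-B}/2$. By (7), both parameters lie in $\Xi$ when $K$ is large. Also $|\beta-\tilde\beta|\ge3|\gamma-\tilde\gamma|$. The same construction with $\tilde\gamma=\gamma$, $s=1$ and $|v|=\epsilon$ gives $|\beta-\tilde\beta|=\epsilon$.

So some such pair has $|\beta-\tilde\beta|\ge\omega(\epsilon)$. By (5), it has $\mathrm{KL}_n\lesssim x^2$. Applying (6) to the test that selects the parameter nearer to $\check\beta$ proves (b).

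For the upper bound in (c), note that $k\ge1$ because $\omega(\epsilon)\ge\epsilon$, and that $d$ is bounded. The bound then follows from (13), Jensen's inequality and Lemma 1. The lower bound follows from (b) with $x$ fixed.

For (d), if $\kappa$ is positive off the diagonal, then continuity and compactness give $\omega(0+)=0$, and (a) applies. Otherwise the construction in (b), with $\epsilon=0$, gives distinct parameters with identical hazards. $\square$

**Proof of Theorem 2.** In (a), one of $a$, $b-a$, $c$ vanishes for the pair $(\xi,\hat\xi)$. In (b), the second assertion of Lemma 2 applies. In both cases $|\hat\beta-\beta|\lesssim d(\xi,\hat\xi)$, and Lemma 1 finishes the proof. $\square$

**Proof of Corollary 1.** (a) On two points, $e_{\tilde\gamma}$ and $z$ span all functions, so $\kappa\equiv0$.

On three points, let $L^{(2)}$ be the second divided difference, and put $J(\gamma)=L^{(2)}e_\gamma/L^\circ e_\gamma$. This continuous function is zero at $0$ and positive elsewhere, by strict convexity. So $J(\gamma)=J(\tilde\gamma)$ for some $\gamma<0<\tilde\gamma$ in $\Gamma$. With $s=L^\circ e_\gamma/L^\circ e_{\tilde\gamma}$, both $L^{(2)}$ and $L^\circ$ vanish on $e_\gamma-se_{\tilde\gamma}$. This function is therefore linear, and $\kappa(\gamma,\tilde\gamma)=0$.

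(b) For $v\ne0$, we have $\kappa(\epsilon v,-\epsilon v)\le\max_z|2\sinh(\epsilon vz)-2\epsilon vz|=O(\epsilon^3)$. Hence $\omega(\epsilon)\gtrsim\epsilon^{1/3}$.

It remains to prove $|\gamma-\tilde\gamma|^3\lesssim\kappa$, for which we may assume $\kappa\le1/2$. Let $z_0+xv$ be one of the given lines, and put $g=\gamma v$ and $\tilde g=\tilde\gamma v$. Along this line, the minimizing residual in (3) is

$$
y(x)=Ae^{gx}-\tilde Ae^{\tilde gx}-(\text{an affine function of }x),
$$

where $A$ and $\tilde A$ are bounded away from zero by (7). It solves $\partial^2(\partial-g)(\partial-\tilde g)y=0$.

By repeated use of Rolle's theorem, a nonzero solution of this equation has at most three real zeros. The linear map from the initial values $y(0),\dots,y^{(3)}(0)$ to the values at the four support points is thus invertible. It is also continuous in $(g,\tilde g)$, so the initial values are $O(\kappa)$ uniformly.

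Evaluating $\partial^2(\partial-\tilde g)y$ and $\partial^2(\partial-g)y$ at zero gives

$$
|g-\tilde g|^3\le2(g^2+\tilde g^2)|g-\tilde g|\lesssim\kappa .
$$

Using all $p$ directions, we conclude that $\omega(\epsilon)\asymp\epsilon^{1/3}$. Theorem 1(c) applies. $\square$

**Proof of Corollary 2.** Write $P(x)=\sum_{j\le q}\gamma_jx^j$ and $e^{P(x)}=\sum_jm_j(\gamma)x^j/j!$. Let $Q$ be the polynomial corresponding to $\tilde\gamma$, and put $\Phi_N=(m_{q+1},\dots,m_N)$.

Since $0\in\mathcal Z$, a minimizer in (3) has $|s-1|\le\kappa$. So we may take $s=1$ at the cost of a constant factor. Choose an open disc centered at $0$ that contains the support of $X$. We apply Lemma 3 in the space of bounded holomorphic functions on this disc with real Taylor coefficients. Evaluations at support points separate this space, by the identity theorem. Cauchy's estimates then give, for each fixed $N$,

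$$
\|\Phi_N(\gamma)-\Phi_N(\tilde\gamma)\|\lesssim\kappa(\gamma,\tilde\gamma). \tag{14}
$$

*Step 1: if $P\ne0$, the polynomials $H,S$ have degree at most $q$, and $He^P-S=O(x^{3q+1})$, then $H=0$.*

The polynomial $H\dot S-(\dot H+\dot PH)S$ has degree at most $3q-1$ and is $O(x^{3q})$, so it vanishes. If $H\ne0$, then $S$ is a constant multiple of $He^P$. Since $e^P$ is not rational, $S=0$. Then $H=O(x^{3q+1})$, a contradiction.

*Step 2: if $N\ge3q$ and $\Phi_N$ is injective on $\mathbb R^q$, then $|\gamma-\tilde\gamma|^N\lesssim\kappa$.*

The derivative of $e^P$ in the direction $H$ is $He^P$. By Step 1, $\Phi_N$ therefore has injective derivative away from $0$.

For a distinct pair, put $\rho=\max_j(|\gamma_j|\vee|\tilde\gamma_j|)^{1/j}$. On the compact set of pairs with $\rho=1$, we have $|\gamma-\tilde\gamma|\lesssim\|\Phi_N(\gamma)-\Phi_N(\tilde\gamma)\|$. This follows from injectivity away from the diagonal, and from injectivity of the derivative near it. Rescaling $x$ gives, for every distinct pair,

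$$
\max_{j\le q}\rho^{-j}|\gamma_j-\tilde\gamma_j|\lesssim\max_{q<j\le N}\rho^{-j}|m_j(\gamma)-m_j(\tilde\gamma)|.
$$

On $\Gamma\times\Gamma$ we have $|\gamma-\tilde\gamma|\lesssim\rho\lesssim1$. With (14), this yields $|\gamma-\tilde\gamma|^N\lesssim\rho^{N-1}|\gamma-\tilde\gamma|\lesssim\kappa$.

*Step 3: general $q$.* We show that $\Phi_{4q-1}$ is injective. Suppose that $P\ne Q$ and $e^P-e^Q-S=O(x^{4q})$, with $\deg S\le q$. By Step 1 with $H=1$, neither $P$ nor $Q$ is zero.

The Wronskian of $e^P,e^Q,S$ is $O(x^{4q-2})$. It equals $e^{P+Q}$ times a polynomial of degree at most $4q-3$, so it vanishes identically. The three analytic functions are thus linearly dependent. But $e^P,e^Q,1$ are linearly independent over the polynomials, because the exponents have nonconstant differences. Hence $S=0$, and then $P-Q=O(x^{4q})$, a contradiction. Step 2 now gives $\omega(\epsilon)\lesssim\epsilon^{1/(4q-1)}$.

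For the lower bound, take $Q=0$ and let $P$ be the Taylor polynomial of degree $q$ of $\log(1+\epsilon x)$. Then $\kappa=O(\epsilon^{q+1})$ and $|\gamma-\tilde\gamma|\asymp\epsilon$. So $\omega(\epsilon)\gtrsim\epsilon^{1/(q+1)}$.

*Step 4: $q=2$.* Put $(g,h)=(\gamma_1,2\gamma_2)$. Then $m_{j+1}=gm_j+jhm_{j-1}$, and in particular

$$
m_3=g^3+3gh,\qquad m_4=g^4+6g^2h+3h^2 .
$$

These two vanish together only at the origin. On the curve $m_3=1$, we have $g\ne0$, $h=(1-g^3)/(3g)$ and

$$
3m_4=-2g^4+4g+g^{-2},\qquad 3m_5=-2g^5+5g^{-1}.
$$

On each half-line in $g$, the function $m_5$ decreases from $+\infty$ to $-\infty$. So $m_5=y$ has exactly two solutions $g_-(y)<0<g_+(y)$, both continuous in $y$. Put

$$
\delta(y)=m_4\{g_+(y)\}-m_4\{g_-(y)\}.
$$

For $y\ge0$, we have $g_+\le(5/2)^{1/6}\le|g_-|$, and so $\delta(y)>0$. As $y\to-\infty$, we have $g_+\to\infty$ and $g_-\to0$, and so $\delta(y)\to-\infty$.

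Thus $\delta$ has a zero. This gives polynomials $P,Q$ with different linear coefficients and equal $m_3,m_4,m_5$. The pair $P(\epsilon x),Q(\epsilon x)$ has $\kappa=O(\epsilon^6)$ and $|\gamma-\tilde\gamma|\asymp\epsilon$. Hence $\omega(\epsilon)\gtrsim\epsilon^{1/6}$.

Finally, suppose that two distinct points have equal $m_3,\dots,m_6$. By the recurrence,

$$
(g-\tilde g)m_4+4(h-\tilde h)m_3=0,\qquad(g-\tilde g)m_5+5(h-\tilde h)m_4=0 .
$$

Therefore $5m_4^2=4m_3m_5$. If $m_3=0$, then $m_4=0$ and both points are the origin, which is excluded. Otherwise, rescale $x$, possibly with a change of sign, so that $m_3=1$. Then $y=m_5\ge0$ and $\delta(y)=0$, a contradiction. So $\Phi_6$ is injective, and Step 2 gives $\omega(\epsilon)\lesssim\epsilon^{1/6}$. All the assertions now follow from Theorem 1(c). $\square$

**Proof of Corollary 3.** Put $\pi_j=e^{\gamma_j}-1$ and $\pi_S=\prod_{j\in S}\pi_j$. On $\{0,1\}^p$, we have $e^{\gamma z}=\sum_S\pi_S\prod_{j\in S}z_j$, and these monomials form a basis. As before, we may take $s=1$ in (3), so

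$$
\kappa(\gamma,\tilde\gamma)\asymp\max_{|S|\ge2}|\pi_S-\tilde\pi_S| .
$$

Suppose that every $\gamma\in\Gamma$ has three nonzero coordinates. By compactness, for each $k$ we can choose distinct $i,j\ne k$ with $|\pi_i\pi_j|$ uniformly bounded away from zero. The identity

$$
\pi_i\pi_j(\pi_k-\tilde\pi_k)=(\pi_{\{i,j,k\}}-\tilde\pi_{\{i,j,k\}})-\tilde\pi_k(\pi_{\{i,j\}}-\tilde\pi_{\{i,j\}})
$$

gives $|\gamma-\tilde\gamma|\lesssim\kappa$. Hence $\omega(\epsilon)\asymp\epsilon$, and Theorem 1(c) applies.

Now suppose that an interior point of $\Gamma$ vanishes outside two coordinates, say the first two. We can move $(\pi_1,\pi_2)$ slightly while keeping their product fixed, which gives $\kappa=0$ at a distinct point of $\Gamma$. For $p=1$, we have $\kappa\equiv0$. Theorem 1(d) completes the proof. $\square$
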